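# Finite-Time Consensus of Multi-Qubit States under Quantum Clique Gossiping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the cliques of a quantum clique-gossip algorithm must be for all $r$-qubit reduced states of an $n$-qubit network to become exactly equal after finitely many steps. Any set of qubits may be selected as a clique, clique sizes may vary, and one deterministic schedule must work for all initial states. We prove that cliques of size at most $k$ suffice if and only if no prime factor of $n(n-1)\cdots(n-r+1)$ exceeds $k$. The main step shows that, for every $n$, cliques of size at most $\max\{r,3\}$ make the $r$-qubit states invariant under all permutations of $n-r$ of the qubits. We also find the least number of times each larger prime must occur in the clique sizes. By Størmer's theorem, bounded cliques can equalize all two-qubit states for only finitely many network sizes; with cliques of size at most seven, the largest is $4375$. For the full network state, the threshold is the largest prime not exceeding $n$, and $n+o(n)$ steps suffice. For general $r$ our schedules are exponentially long in $n$.

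## 1 Introduction

Quantum gossip algorithms drive a network of qubits towards agreement by random swaps [1]. Agreement has two standard meanings. Under reduced-state consensus all single-qubit states coincide. Under symmetric-state consensus the whole network state is permutation invariant. Li, Li, Wu and Qi [2] extended these algorithms from pairs to cliques by averaging over the powers of a cyclic permutation.

Convergence in finite time has been studied at these two extremes. Shi, Li, Johansson and Johansson [3] proved that swaps can reach reduced-state consensus in finite time exactly when $n$ is a power of two, and that they cannot reach symmetric-state consensus when $n>2$. Liu, Li, Anderson and Shi [4] built finite-time classical clique algorithms from factorizations of $n$, and [2] transferred such results to single-qubit states. Single-qubit states, however, contain no correlations. Pairwise entanglement and two-body energies are determined by the two-qubit states, which do not evolve by classical clique averaging. This leads to the question of the present paper: *how large must the cliques be for all $r$-qubit states to agree exactly?*

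Related problems arise in exact card shuffling. Angel and Holroyd [5], Groenland, Johnston, Radcliffe and Scott [6], and Janzer, Johnson and Leader [7] study products of random swaps whose probabilities can be chosen freely. Exact shuffles then always exist, and the issue is their length. Kanai, Miyamoto, Nuida and Shinagawa [8] factor the uniform distribution on a finite group into uniform distributions on cyclic subgroups, without a bound on how many points a factor moves. In clique gossiping the probabilities are fixed and the factors are local, so existence is itself in question.

We answer the question for all $n$ and $r$: the least possible maximum clique size is the largest prime factor of $n(n-1)\cdots(n-r+1)$. Necessity extends the denominator argument of [3]. Sufficiency for $r=1$ is known [4], and for $r=n$ it follows quickly by combining that case with the subgroup algorithm of Diaconis and Shahshahani [9]. The difficulty lies in between. There the subgroup algorithm randomizes one prescribed $r$-tuple, whereas we need all $r$-tuples at once. Nor can we simply induct on $n$, because consensus is usually impossible on the smaller networks. We instead prove a statement that holds for every network size. Its one substantial outside ingredient is a theorem of Coviello Gonzalez and Chrobak [10] on mixing droplets.

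## 2 Main Results

### 2.1 Quantum Networks and Clique Schedules

The qubits are indexed by $\mathrm V=\{1,\dots,n\}$, with $n\ge2$. For a permutation $\pi$ of $\mathrm V$, let $U_\pi$ move the content of each node $i$ to node $\pi(i)$. A *clique step* of size $\ell\ge2$ selects $\ell$ nodes and a cycle $\pi$ through them, and applies the update of [2]:
$$
\rho(t+1)=\frac1\ell\sum_{\tau=1}^{\ell}U_{\pi^\tau}\,\rho(t)\,U_{\pi^\tau}^\dagger . \tag{1}
$$
Any nodes and any cycle may be selected. A step of size two is called a *swap*. A *schedule* is a finite sequence of steps, chosen independently of the state.

Let $1\le r\le n$. For an ordered $r$-tuple $x$ of distinct nodes, $\rho_x$ denotes the reduced state of those qubits, with tensor factors in the order given by $x$. A schedule of length $T$ reaches **consensus of order $r$** if, for every initial state, $\rho_x(T)$ does not depend on $x$. The common value is then the average of the $\rho_x(0)$. Order $1$ is reduced-state consensus, and order $n$ is symmetric-state consensus.

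We write $(n)_r=n(n-1)\cdots(n-r+1)$. A prime is **$r$-small** if it is at most $\max\{r,3\}$. A step or schedule is $r$-small if all its clique sizes are $r$-small primes.

### 2.2 Gossiping with Small Cliques

Small cliques can symmetrize the $r$-qubit states over all but $r$ nodes, whatever the size of the network.

**Theorem 1.** *Let $1\le r\le n$.*

*(i) For every $Y\subseteq\mathrm V$ with $|Y|=r$ there is an $r$-small schedule such that, for every initial state,*
$$
\rho_{\pi x}(T)=\rho_x(T)
$$
*for all $r$-tuples $x$ and all permutations $\pi$ fixing $Y$ pointwise.*

*(ii) If $n-r+1$ has a prime factor that is not $r$-small, no $r$-small schedule has this property for a set $Y$ of $r-1$ nodes.*

Note that the tuples in (i) may contain nodes of $Y$.

### 2.3 Finite-Time Consensus

Absorbing the last $r$ nodes is a matter of arithmetic.

**Theorem 2.** *Let $1\le r\le n$ and $k\ge2$. A schedule with cliques of size at most $k$ can reach consensus of order $r$ if and only if every prime factor of $(n)_r$ is at most $k$.*

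The large cliques can be counted exactly. Let $v_p$ denote the exponent of the prime $p$ in an integer.

**Theorem 3.** *Let $1\le r\le n$.*

*(i) If a schedule reaches consensus of order $r$, the product of its clique sizes is divisible by $p^{v_p((n)_r)}$ for every prime $p$ that is not $r$-small.*

*(ii) Consensus of order $r$ is reached by a schedule consisting of $r$-small steps and, for each prime $p$ that is not $r$-small, exactly $v_p((n)_r)$ steps of size $p$.*

For the full state there is also a short schedule at the threshold.

**Theorem 4.** *Let $q$ be the largest prime not exceeding $n$. Symmetric-state consensus cannot be reached in finite time with cliques smaller than $q$. It can be reached with cliques of size at most $q$ in at most $q-1+4(n-q)=n+o(n)$ steps.*

### 2.4 Examples

#### 2.4.1 Two-Qubit Consensus

Størmer [11] proved that, for each $k$, only finitely many pairs of consecutive positive integers have all their prime factors at most $k$. Theorem 2 therefore shows that **for each $k$, only finitely many network sizes admit consensus of order two.** Order one, in contrast, is possible whenever $n$ is a power of two. Lehmer's tables [12] give the largest sizes:

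| Maximum clique size $k$ | 2 | 3 | 5 | 7 |
|---|---|---|---|---|
| Largest $n$ admitting order two | 2 | 9 | 81 | 4375 |

The last entry comes from $4375=5^4\cdot7$ and $4374=2\cdot3^7$.

#### 2.4.2 A Network of 100 Qubits

For $n=100$, the least possible maximum clique size is $5$ for $r=1$, $11$ for $r=2,3$, and $97$ for every $r\ge4$. Since $100\cdot99=2^2\cdot3^2\cdot5^2\cdot11$, all two-qubit states can be equalized using pairs, triples, two cliques of size $5$ and a single clique of size $11$.

## 3 Methods

### 3.1 Preliminaries

For a finite set $A$, let $A^{(r)}$ be the set of ordered $r$-tuples of distinct elements, and let $F_r(A)$ be the space of complex functions on $A^{(r)}$. The space $F_0(A)$ consists of the constants. Permutations act by $(\pi f)(x)=f(\pi^{-1}x)$.

Under (1), each matrix entry of $x\mapsto\rho_x$ evolves by
$$
f\mapsto P_\pi f,\qquad P_\pi=\frac1\ell\sum_{\tau=1}^\ell\pi^\tau .
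$$
We identify a schedule with the product $W$ of its steps in the group algebra. Each $P_\pi$ is self-adjoint, so $W^*$ is the same schedule run backwards. On $F_1(A)$ a step averages the values over its clique. We write $E_A$ for the average of all permutations of $A$, and $\delta_a$ for the indicator of a node $a$.

A rational number is *$p$-integral* if its denominator is prime to $p$. Congruences modulo $p$ are taken among such numbers.

The first lemma records the grid construction of [3, 4] and the subgroup algorithm [9].

**Lemma 1.** *Let $A$ be a nonempty finite set.*

*(a) Some schedule on $A$, whose clique sizes are prime factors of $|A|$, replaces every function in $F_1(A)$ by its mean.*

*(b) If $a\in A$ and $Q$ is a schedule on $A$ with $Q\delta_a$ constant, then $QE_{A\setminus\{a\}}=E_A$.*

*(c) $E_A$ equals a schedule whose clique sizes are primes at most $|A|$.*

*Proof.* (a) Arrange $A$ as a grid whose side lengths are the prime factors of $|A|$, with multiplicity. Average along all lines in each direction in turn.

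(b) For a permutation $\pi$ of $A$, the element $\pi E_{A\setminus\{a\}}$ is the uniform distribution on the permutations that send $a$ to $\pi(a)$. When $\pi$ has distribution $Q$, the node $\pi(a)$ is uniform on $A$.

(c) Apply (a) and (b) inductively. ∎

We use the following result [10, Theorem 1(a)]. *A list of at least four integers with integer mean $\mu$ can be made constant by finitely many pairwise averagings if and only if the following holds: whenever the entries are all congruent modulo an odd positive integer $b$, they are congruent to $\mu$ modulo $b$.*

**Lemma 2.** *Let $u$ be a rational function with sum zero on a set of $m\ge4$ nodes. Suppose that either*

*(a) $u$ vanishes at some node, or*

*(b) for every odd prime $p\mid m$, the values of $u$ are $p$-integral and not all congruent modulo $p$.*

*Then some schedule of swaps turns $u$ into zero.*

*Proof.* Assume $u\ne0$, and write $u=\lambda u'$, where the values of $u'$ are integers with greatest common divisor one. Suppose they are all congruent modulo an odd prime $p$. The common residue is nonzero, which contradicts (a). The zero sum then forces $p\mid m$. Under (b), $\lambda$ is $p$-integral, so $u$ is constant modulo $p$, again a contradiction. Hence the values of $u'$ are not all congruent modulo any odd $b>1$, and the quoted result applies. ∎

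All our impossibility statements use one family of initial states. For $1\le j\le r$, take
$$
\rho(0)=2^{-n}\big(I+\sigma^x_1\sigma^z_2\cdots\sigma^z_j\big),\qquad
f_j(x)=\operatorname{Tr}\Big[\rho_x\big(\sigma^x\otimes(\sigma^z)^{\otimes(j-1)}\otimes I^{\otimes(r-j)}\big)\Big],
$$
where $\sigma^x,\sigma^z$ are Pauli matrices. Initially $f_j$ is the indicator that $x_1=1$ and $\{x_2,\dots,x_j\}=\{2,\dots,j\}$. Schedules preserve its mean, which is $(j-1)!/(n)_j$. After a schedule whose clique sizes have product $L$, its values lie in $L^{-1}\mathbb Z$. Consequently, consensus of order $r$ requires
$$
(n)_j\ \text{ divides }\ (j-1)!\,L\qquad(1\le j\le r). \tag{2}
$$

### 3.2 Proof of Theorem 1

As usual, call $f\in F_r(A)$ *harmonic* if summing over any one position of the tuple, with the other entries fixed, always gives zero. Schedules on $A$ preserve this property. Call a node *silent* for $f$ if $f$ vanishes on every tuple containing it.

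We prove two statements for all sets $A$ of $m$ nodes.

- **C$(r,m)$.** For every $Y\subseteq A$ with $|Y|=r$, some $r$-small schedule on $A$ annihilates every $f\in F_r(A)$ with $E_{A\setminus Y}f=0$.
- **D$(r,m)$.** For every $z\in A$, some $r$-small schedule on $A$ annihilates every harmonic $f\in F_r(A)$ for which $z$ is silent.

If $W$ is the schedule in C$(r,m)$, then $W=WE_{A\setminus Y}$ on $F_r(A)$. Taking adjoints gives
$$
W^*=E_{A\setminus Y}W^*\quad\text{on }F_r(A). \tag{3}
$$
Thus C$(r,n)$ implies part (i) of the theorem.

We induct on $r$. The statement C$(0,m)$ holds with the empty schedule. From now on fix $r\ge1$, and assume C$(r-1,m)$ for all $m$.

#### 3.2.1 Creating Silent Nodes

**Lemma 3.** *Let $B\subseteq A$, and let $f\in F_r(A)$ be harmonic and zero on $B^{(r)}$. Then $E_{A\setminus B}f=0$.*

*Proof.* The function $\bar f=E_{A\setminus B}f$ is harmonic, zero on $B^{(r)}$, and invariant under permutations of $A\setminus B$. We show $\bar f(x)=0$ by induction on the number of entries of $x$ outside $B$.

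Suppose $x_i\notin B$, and sum over position $i$. The terms whose $i$th entry lies in $B$ vanish by induction. Each remaining term equals $\bar f(x)$ by invariance, and there is at least one such term. The sum is zero, so $\bar f(x)=0$. ∎

**Lemma 4.** *Let $\emptyset\ne Z\subseteq B\subseteq A$ with $|B\setminus Z|=r-1$. Some $r$-small schedule turns every $f\in F_r(A)$ with $E_{A\setminus B}f=0$ into a harmonic function for which all nodes of $Z$ are silent.*

*Proof.* Put $A'=A\setminus Z$. Let $W$ be the schedule given by C$(r-1,|A'|)$ on $A'$, with $Y=B\setminus Z$. Note that $A'\setminus Y=A\setminus B$. If a linear map $\Lambda:F_r(A)\to F_{r-1}(A')$ commutes with permutations of $A'$, then $E_{A\setminus B}\Lambda f=0$. Hence
$$
\Lambda Wf=W\Lambda f=0 .
$$

First let $\Lambda$ fix $j\ge1$ positions at distinct nodes of $Z$ and restrict the other $r-j$ entries to $A'$. We regard the result as a function of $r-1$ entries that ignores the last $j-1$; this loses nothing because $|A'|\ge r-1$. These choices of $\Lambda$ show that $Wf$ vanishes on every tuple meeting $Z$.

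Next let $\Lambda$ sum over one position, with the other entries in $A'$. The corresponding sums of $Wf$ vanish. Sums whose fixed entries meet $Z$ vanish by silence. Thus $Wf$ is harmonic. ∎

Taking $B=Y$ and $Z=\{z\}$ for some $z\in Y$ shows that **D$(r,m)$ implies C$(r,m)$**.

It remains to prove D$(r,m)$, which we do by induction on $m$. For $m\le r$ every tuple contains $z$, so there is nothing to prove. Let $m\ge r+1$ and assume D$(r,m-1)$, hence also C$(r,m-1)$. The plan is to turn one silent node into two, after which one of them can be discarded.

#### 3.2.2 Reduction to a Single Function

Let $f$ be harmonic with $z$ silent. Equivalently, $f$ is a harmonic function on $A'=A\setminus\{z\}$, extended by zero. Choose $S\subseteq A'$ with $|S|=r$, and put
$$
M=m-r,\qquad\text{so that}\quad |A'\setminus S|=M-1 .
$$

Apply the reversed schedule (3) on $A'$, with $Y=S$. Then apply $E_S$, which is an $r$-small schedule by Lemma 1(c). The result is harmonic, has $z$ silent, and is invariant under permutations of $S$ and of $A'\setminus S$.

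By Lemma 3 on $A'$, such a function is determined by its constant value on $S^{(r)}$. Reordering the positions of the tuple gives another such function with the same value. So the function does not depend on the order of the entries, and we regard it as a function on $r$-element sets. Its value on $x\subseteq A'$ is a number $a_i$ depending only on $i=|x\cap S|$. Harmonicity at an $(r-1)$-set with $i$ nodes in $S$ reads
$$
(r-i)\,a_{i+1}+(M-r+i)\,a_i=0,\qquad \max\{0,r-M\}\le i\le r-1. \tag{4}
$$

If $M\le r$, the equation with $i=r-M$ gives $a_{i+1}=0$. The later equations give $a_r=0$, so the function is already zero.

Suppose therefore that $M\ge r+1$. The function is then a scalar multiple of the solution $v$ of (4) normalized by
$$
a_{r-1}=1,\qquad a_r=-(M-1),
$$
and extended by zero to sets containing $z$. It suffices to annihilate this one function.

#### 3.2.3 Creating a Zero Clique

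**Lemma 5.** *Some $r$-small schedule on $A$ makes $v$ vanish on all $r$-subsets of a set of $r+1$ nodes.*

*Proof.* We keep the name $v$ for the function as it evolves. Suppose that at some stage $v(y)=0$ for an $r$-set $y$. On the $M$ nodes outside $y$, define
$$
\phi(c)=\sum_{i\in y}v\big((y\setminus\{i\})\cup\{c\}\big).
$$
Harmonicity gives $\sum_c\phi(c)=-r\,v(y)=0$. Steps on $A\setminus y$ preserve $v(y)$ and act on $\phi$ by ordinary averaging.

If these steps can annihilate $\phi$, we finish by applying $E_y$. For any $c\notin y$, each $r$-subset of $y\cup\{c\}$ containing $c$ then has value $\phi(c)/r=0$, and $v(y)$ is still zero. So we need only find a suitable $y$.

Fix $s\in S$ and put $y_0=S\setminus\{s\}$. Write $M=M_1M_2$, where all prime factors of $M_1$ are $r$-small and none of those of $M_2$ is. If $M_2=1$, take $y=y_0\cup\{z\}$ and annihilate $\phi$ by Lemma 1(a). Otherwise $M_2\ge5$, and we proceed in three stages.

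*Stage 1: choosing $y$.* On the set $R=A\setminus y_0$ of $M+1$ nodes, consider
$$
h(c)=v(y_0\cup\{c\}).
$$
Initially $h(s)=-(M-1)$, $h(z)=0$, and $h=1$ at the other $M-1$ nodes. Steps on $R$ act on $h$ by averaging.

Swap $s$ with a node of value $1$, so that both have value $1-M/2$. If $M$ is odd, also swap $z$ with another node of value $1$, so that both have value $1/2$. Now choose $R_1\subseteq R$ as follows.

- For even $M$, take one node of value $1-M/2$, the node $z$, and $M/2-1$ nodes of value $1$.
- For odd $M$, take one node of value $1-M/2$, one of value $1/2$, and $(M-3)/2$ nodes of value $1$.

In both cases $h$ sums to zero on $R_1$, and we can annihilate it there. For even $M$ use Lemma 2(a). For odd $M\ge7$ use Lemma 2(b), since $1$ and $1/2$ are incongruent modulo every odd prime. For $M=5$ the set $R_1$ has three nodes, and one step suffices.

Pick $c_0\in R_1$ and put $y=y_0\cup\{c_0\}$. Then $v(y)=0$. Among the $M$ nodes outside $y$, at least $(M-3)/2$ have $h=0$ and at least $(M-3)/2$ have $h=1$. Since $M\ge5$,
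$$
(M-3)/2\ \ge\ M/5\ \ge\ M_1. \tag{5}
$$

*Stage 2: computing $\phi$ modulo $p$.* Let $p$ be a prime factor of $M_2$, so $p>\max\{r,3\}$. The two coefficients in (4) are congruent to $r-i$ and $-(r-i)$, which are invertible modulo $p$. Hence all $a_i$ are $p$-integral and congruent to $1$. Before Stage 1 we therefore had
$$
v(x)\equiv1-\sum_{c\in x}g(c)\pmod p, \tag{6}
$$
with $g=\delta_z$.

Let $g\in F_1(A)$ evolve under the same steps as $v$. Relation (6) is preserved by permuting the nodes in both functions. It is therefore preserved by the steps of Stage 1, whose sizes are prime to $p$.

Those steps do not touch $y_0$, so $g$ remains zero there. Thus (6) gives $h\equiv1-g$ on $R$. In particular $g(c_0)\equiv1$, and so $\sum_{i\in y}g(i)\equiv1$. For $c\notin y$ we obtain
$$
\phi(c)\equiv\sum_{i\in y}\big(g(i)-g(c)\big)\equiv1-r\,g(c)\equiv1-r+r\,h(c)\pmod p. \tag{7}
$$

*Stage 3: annihilating $\phi$.* Divide $A\setminus y$ into $M_2$ groups of size $M_1$. By (5), we can arrange that $h=0$ throughout one group and $h=1$ throughout another. Replace $\phi$ on each group by its mean, using the $r$-small schedule of Lemma 1(a).

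For every prime $p\mid M_2$, these means are $p$-integral. By (7), two of them are congruent to $1-r$ and $1$, respectively. They are incongruent because $p>r$.

Finally, divide $A\setminus y$ into $M_1$ sets, each containing one node from every group. On each set, $\phi$ takes the $M_2\ge5$ group means, whose sum is zero. Lemma 2(b) annihilates $\phi$ on each set. ∎

#### 3.2.4 Completing the Induction

After Lemma 5, $v$ is harmonic and vanishes on $B^{(r)}$ for a set $B$ of $r+1$ nodes. Lemma 3 gives $E_{A\setminus B}v=0$. Apply Lemma 4 with $Z=\{z_1,z_2\}$, any two nodes of $B$.

The result is a harmonic function on $A\setminus\{z_1\}$, extended by zero, for which $z_2$ is silent. The schedule given by D$(r,m-1)$ annihilates it. None of the steps chosen depends on the original $f$. This proves D$(r,m)$, completes both inductions, and establishes part (i).

For part (ii), let $p\mid n-r+1$ be a prime that is not $r$-small, and suppose such a schedule exists. Consider the function $f_r$ of Section 3.1. Its final values are $p$-integral and sum to $(r-1)!$, which is prime to $p$.

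These values are constant on each orbit of the permutations of $\mathrm V\setminus Y$. Since $|Y|=r-1$, every $r$-tuple has $j\ge1$ entries outside $Y$. Its orbit has size $(n-r+1)_j$, a multiple of $p$. The sum is therefore congruent to zero modulo $p$, a contradiction. ∎

### 3.3 Proof of Theorem 2

*Necessity.* Let $p$ be a prime factor of $(n)_r$, and let $j\ge1$ be least with $p\mid n-j+1$. Then $j\le\min\{r,p\}$, so $p\nmid(j-1)!$. By (2), $p$ divides some clique size, and hence $p\le k$.

*Sufficiency.* The cases $r=1$ and $r=n$ follow from Lemma 1(a) and (c). Let $2\le r<n$. Then $(n)_r$ is divisible by $r!$ and by an odd prime, so every $r$-small prime is at most $k$.

Put $\mathrm V_m=\{1,\dots,m\}$. For $n-r<m\le n$, Lemma 1(a) gives a schedule $Q_m$ on $\mathrm V_m$, with cliques of size at most $k$, such that $Q_m\delta_m$ is constant on $\mathrm V_m$. Repeated use of Lemma 1(b) yields
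$$
Q_n\cdots Q_{n-r+1}E_{\mathrm V_{n-r}}=E_{\mathrm V}. \tag{8}
$$
Let $W^*$ be the schedule in (3) for $Y=\mathrm V\setminus\mathrm V_{n-r}$. For every $f\in F_r(\mathrm V)$,
$$
Q_n\cdots Q_{n-r+1}W^*f
=Q_n\cdots Q_{n-r+1}E_{\mathrm V_{n-r}}W^*f
=E_{\mathrm V}W^*f=E_{\mathrm V}f. \tag{9}
$$
This function is constant, so the schedule reaches consensus of order $r$. ∎

### 3.4 Proof of Theorem 3

Part (i) is (2) with $j=r$.

For part (ii), equations (8) and (9) only require $Q_m\delta_m$ to be constant on $\mathrm V_m$. Write $m=m_0p_1\cdots p_d$, where $m_0$ has only $r$-small prime factors and the primes $p_i$ are not $r$-small. It suffices to construct $Q_m$ from $r$-small steps and one step of size $p_i$ for each $i$.

Lemma 1(a) spreads $\delta_m$ uniformly over $m_0$ nodes. Suppose the unit mass is uniform on a set of $c$ nodes, and let $p$ be the next prime in the list. Enlarge the set to $cp$ nodes. Apply one step to one old node and $p-1$ new nodes, all of which then have value $1/(cp)$.

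On the enlarged set, the deviation from $1/(cp)$ sums to zero and vanishes at some node. Since $cp\ge5$, Lemma 2(a) removes this deviation using only swaps. Repeating for $p_1,\dots,p_d$ gives $Q_m$. ∎

### 3.5 Proof of Theorem 4

The impossibility statement is Theorem 2 with $r=n$. For the construction we use (8) with $r=n$, taking $Q_1$ empty. For $2\le m\le q$, let $Q_m$ be a single step on $\mathrm V_m$.

Each $m$ with $q<m\le n$ is composite. Write $m=ab$, where $a$ is its least prime factor. One step of size $a$ spreads $\delta_m$ over $a$ nodes. Split $a$ into parts $a_i$, using $(1,1)$ if $a=2$ and $\big(\frac{a-1}2,\frac{a-1}2,1\big)$ otherwise.

Partition $\mathrm V_m$ into sets of sizes $a_ib$, where the $i$th set contains $a_i$ of the nodes carrying mass. One step on each set gives every node the value $1/m$. Thus $Q_m$ has at most four steps. Their sizes are at most $m/2$, which is less than $q$ by Bertrand's postulate.

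The total number of steps is at most $q-1+4(n-q)$. The prime number theorem gives $n-q=o(n)$. ∎

## 4 Conclusions

When any clique may be selected and sizes may vary, exact agreement of the $r$-qubit states is decided by the prime factors of $n(n-1)\cdots(n-r+1)$. Cliques of size at most $\max\{r,3\}$ handle all but $r$ nodes. Each remaining prime factor, counted with multiplicity, costs one further clique step of that size.

Two questions remain. The induction in Theorem 1 uses the schedule for $m-1$ nodes twice, so its length grows exponentially. We do not know whether polynomial length is possible at the threshold for each fixed $r\ge2$. Also, when all cliques have one size $k$, the argument in Section 3.3 shows that every prime factor of $(n)_r$ must divide $k$. This rules out symmetric-state consensus for $n\ge3$, but it leaves open cases such as $n=9$, $k=6$, $r=2$.

## References

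[1] L. Mazzarella, A. Sarlette and F. Ticozzi, *Consensus for quantum networks: from symmetry to gossip iterations*, arXiv:1303.4077.

[2] B. Li, S. Li, J. Wu and H. Qi, *Quantum clique gossiping*, arXiv:1712.01704.

[3] G. Shi, B. Li, M. Johansson and K. H. Johansson, *Finite-time convergent gossiping*, arXiv:1206.0992.

[4] Y. Liu, B. Li, B. D. O. Anderson and G. Shi, *Clique gossiping*, arXiv:1706.02540.

[5] O. Angel and A. E. Holroyd, *Perfect shuffling by lazy swaps*, arXiv:1802.05200.

[6] C. Groenland, T. Johnston, J. Radcliffe and A. Scott, *Perfect shuffling with fewer lazy transpositions*, arXiv:2208.06629.

[7] B. Janzer, J. R. Johnson and I. Leader, *Partial shuffles by lazy swaps*, arXiv:2210.13286.

[8] K. Kanai, K. Miyamoto, K. Nuida and K. Shinagawa, *Uniform cyclic group factorizations of finite groups*, arXiv:2302.02831.

[9] P. Diaconis and M. Shahshahani, *The subgroup algorithm for generating uniform random variables*, Probab. Engrg. Inform. Sci. 1 (1987), 15–32.

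[10] M. Coviello Gonzalez and M. Chrobak, *Towards a theory of mixing graphs: a characterization of perfect mixability*, arXiv:1806.08875.

[11] C. Størmer, *Quelques théorèmes sur l'équation de Pell $x^2-Dy^2=\pm1$ et leurs applications*, Skrifter Videnskabs-selskabet (Christiania), 1897.

[12] D. H. Lehmer, *On a problem of Størmer*, Illinois J. Math. 8 (1964), 57–79.
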